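# Frequency thresholds for compositionality in communication through a noisy channel with a large alphabet

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which meanings are expressed compositionally by the best languages for a noisy channel. The setting is a signaling game with $K$ features, messages of $K$ words, and an alphabet of size $d$ at least as large as the number of values of each feature. The sender and the receiver are unrestricted. We fix $K$ and the noise level and let $d$ grow. Our statements hold for every asymptotically optimal protocol, outside a set of meanings of vanishing probability.

If a meaning has frequency much larger than $1/d$, each of its words identifies the whole meaning. For rare meanings, under either of two conditions that prevent competition for symbols, three rules appear in turn. Any $t$ words convey exactly $t$ features at frequency $o(d^{-(K-1)})$, every feature is expressed exactly once at frequency $O(d^{-(K-1/2)})$, and word order is fixed at frequency $O(d^{-K})$. All four thresholds are sharp. For two features with $o(d)$ values each and no dominant value, we also compute the optimal reward up to $o(1)$, including the case of frequencies of order $1/d$.

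## 1. Introduction

Human languages are compositional only in part. A speaker builds *walked* from *walk* and *-ed*, but has to know *went* as a whole. Forms of the second kind are concentrated among frequent meanings (Bybee (1985); Wu et al. (2019)). An account of why compositionality emerges should therefore also say where it stops.

Kuciński et al. (2020) proposed channel noise as a cause of compositionality in signaling games (Lewis (1969)). Their sender describes an object with $K$ features by $K$ symbols, each symbol may be corrupted, and the agents score a point for every feature recovered. Their Lemma 1 shows that a compositional language is optimal for every distribution of inputs. However, the lemma requires the sender to be a bijection and the receiver to be its inverse. Such agents have no spare symbols, and the receiver cannot use the fact that one meaning is more likely than another.

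We remove both restrictions and show that, for fixed $K$, fixed noise and a large alphabet size $d$, frequency governs the form of a message. The following rules hold in every asymptotically optimal protocol, up to exceptions of vanishing probability.

| Frequency of a meaning | Form of its message |
|---|---|
| $\gg d^{-1}$ | every word identifies the whole meaning |
| $o(d^{-(K-1)})$ | any $t$ words convey exactly $t$ features |
| $O(d^{-(K-1/2)})$ | in addition, every feature is expressed by exactly one word |
| $O(d^{-K})$ | in addition, all such meanings share one word order |

The first row holds for all distributions. The others assume either that the meanings in question use $o(d)$ values of each feature, or that no value dominates and the frequencies between the first two rows carry vanishing probability. Without noise every one-to-one language is optimal, so noise is what forces this structure.

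For two features, the case studied experimentally by Kuciński et al. (2020), the first two thresholds coincide. We resolve this transition when each feature has $o(d)$ values, none dominant, and the rescaled frequencies have a suitable decreasing limit profile. The two positions of the message then behave differently, although the game treats them alike. One position gives private words to the $d$ most frequent meanings. The other does so only for the $\beta d$ most frequent, for an explicit $\beta<1/2$.

Section 2 reviews earlier work, Section 3 defines the model, and Section 4 states the results. Section 5 lists what remains open. Appendix A contains three lemmas, which Appendix B uses to establish the thresholds. Appendix C treats two features, and Appendix D contains the remaining proofs.

## 2. Related work

The closest results are Lemma 1 of Kuciński et al. (2020) and Theorem 2 of Kuciński et al. (2021). The latter shows that compositional languages are the only optimal ones, again among bijections decoded by their inverses. The idea that transmission errors shape language goes back at least to Nowak & Krakauer (1999). Bauch (2021) studies equilibria and efficient languages in another noisy signaling game.

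The link between frequency and irregularity has been reproduced in simulations of iterated learning (Kirby (2001); De Ponte et al. (2026)). There, frequent forms can stay irregular because learners see them often. Blevins et al. (2017) argue that irregular forms are also useful, because they are easy to tell apart. Our results give a mathematical version of this second explanation, in a model with no limits on memory or learning.

In information theory, a compositional language is a form of uncoded transmission, whose optimality for matched sources and channels was characterized by Gastpar et al. (2003). Asking every subset of words to be informative is a multiple description problem (El Gamal & Cover (1982)). We borrow the standard observation that a large alphabet lets errors be treated as erasures, see e.g. Luby & Mitzenmacher (2005). Our concern is the form that all near-optimal codes must take, meaning by meaning.

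## 3. Method

**Signaling game** Fix $K\ge2$ and $\varepsilon\in(0,1)$, and write $[n]=\{1,\dots,n\}$. The alphabet is $A_s=[d]$. A meaning $x\in\mathcal F=[d]^K$ is drawn from a distribution $\mu$, and $\mu(x)$ is its *frequency*. Frequencies may be zero, so features with fewer than $d$ values are included. We write $\mu_i$ for the distribution of $x_i$, and $\mu_S$ for that of $x_S=(x_i)_{i\in S}$.

A *protocol* is any pair of maps $l:\mathcal F\to A_s^K$ and $g:A_s^K\to\mathcal F$. We call $l_j(x)$ the $j$th *word* of $x$. The channel changes each word independently, with probability $\varepsilon$, to a uniformly chosen different symbol. If $y$ is the received message, the reward is
$$J(l,g)=\mathbb E\,\rho(x,g(y)),\qquad \rho(x,z)=\sum_{i=1}^K\mathbf 1(x_i=z_i).$$
Let $J^*$ be its maximum. Randomized agents cannot exceed it, by linearity.

All limits are taken as $d\to\infty$. Distributions, protocols and sets of meanings may depend on $d$ arbitrarily. A protocol is *efficient* if $J(l,g)\ge J^*-o(1)$. A property holds for *almost every* $x\in B$ if the meanings in $B$ that violate it have total probability $o(1)$.

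**Noise** For large $d$, the channel can be described as keeping each word with probability $p=1-\varepsilon d/(d-1)$ and otherwise redrawing it uniformly from $A_s$. The set of kept positions equals $T$ with probability $w_T=p^{|T|}(1-p)^{K-|T|}$. These weights are bounded away from zero.

For $a\in A_s^T$, let $\pi_{T,i}(v\mid a)$ be the probability that $g_i(y)=v$ when $y_T=a$ and the other symbols are independent and uniform. The number of features *conveyed* by the words in $T$ is
$$r_T(x)=\sum_{i=1}^K\pi_{T,i}(x_i\mid l_T(x)).$$
We abbreviate $T=\{j\}$ to $j$. With $R(x)=\sum_{T\ne\emptyset}w_Tr_T(x)$, we have
$$J(l,g)=\mathbb ER+w_\emptyset\,\mathbb Er_\emptyset,\qquad 0\le\mathbb Er_\emptyset\le K\max_{i,v}\mu_i(v).\tag{1}$$

**Compositionality measures** A *dictionary* assigns a meaning $m_j(a)\in\mathcal F$ to each symbol $a$ in each position $j$, regardless of context. The $j$th word of $x$ *expresses* the features
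$$C_j(x)=\{i:\ m_{j,i}(l_j(x))=x_i\}.$$
The word is *holistic* if $C_j(x)=[K]$. In each position, at most $d$ meanings have a holistic word.

We use two dictionaries, with ties broken arbitrarily:

- The *receiver's dictionary* is $m_{j,i}(a)=\arg\max_v\pi_{j,i}(v\mid a)$.
- The *principal dictionary* is $m_{j,i}(a)=\arg\max_v\mu\{x:l_j(x)=a,\ x_i=v\}$.

The second lists the principal meanings of Kuciński et al. (2020). Their conflict count, divided by the size of the dataset, is
$$\texttt{conflicts}=\min_\phi\sum_{j=1}^K\mu\{x:\phi(j)\notin C_j(x)\},\tag{2}$$
where $\phi$ ranges over permutations of $[K]$ and the dictionary is principal. Any other dictionary gives an upper bound on (2). As in that metric, synonyms are allowed throughout.

**Frequencies** A set $B\subseteq\mathcal F$ is *frequent* if $d\mu(x)\to\infty$ uniformly on $B$. It is *rare* if $d^{K-1}\mu(x)\to0$ uniformly on $B$. Either kind of set may be empty. We say that *no value dominates* if $\max_{i,v}\mu_i(v)\to0$. For a rare set $B$ we assume one of two conditions.

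- **(H1)** There are sets $V_i$ of size $o(d)$ such that almost every $x\in B$ lies in $V_1\times\dots\times V_K$.
- **(H2)** No value dominates, and some frequent set and some rare set together have probability $1-o(1)$.

Condition (H1) describes an abundant alphabet and puts no restriction on $\mu$ outside $B$. Condition (H2) allows a tight alphabet. Neither requires the features to be independent.

## 4. Results

**Frequency vs compositionality** Our main result is the following.

**Theorem 1.** *Let $(l,g)$ be efficient, and use the receiver's dictionary.*

*(a) If $B$ is frequent, then all words of almost every $x\in B$ are holistic. If also $\mu(x)=o(\mu_i(x_i))$ uniformly on $B$, then for any position $j$ and any rule $\sigma:[d]\to A_s$, we have $l_j(x)\ne\sigma(x_i)$ for almost every $x\in B$.*

*In the remaining parts, let $B$ be rare and assume (H1) or (H2).*

*(b) For every nonempty $T$, we have $\mathbb E\big[\mathbf 1_B\,\big|r_T-|T|\big|\big]\to0$. Moreover, each word of almost every $x\in B$ expresses exactly one feature.*

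*(c) If $\max_{x\in B}\mu(x)=O(d^{-(K-1/2)})$, then almost every $x\in B$ has a permutation $\phi_x$ with $C_j(x)=\{\phi_x(j)\}$ for all $j$.*

*(d) If $\max_{x\in B}\mu(x)=O(d^{-K})$, then a single permutation $\phi$ satisfies $\phi_x=\phi$ for almost every $x\in B$.*

The second sentence of (a) says that irregularity is forced. If frequent meanings account for only a small share of the uses of their value $x_i$, no rule predicts their words from that value. Part (d) has content only under (H2), since under (H1) its set $B$ has vanishing probability.

**Proposition 2** (sharpness). *In every protocol and dictionary, almost every meaning in a set with frequencies uniformly $o(1/d)$ has no holistic word. Furthermore, for any $\omega\to\infty$ there are uniform distributions on sets $B$ satisfying (H1) with:*

*(i) frequency at most $\omega d^{-(K-1)}$, such that the conclusion of (b) fails for every efficient protocol;*

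*(ii) frequency at most $\omega d^{-(K-1/2)}$, such that the conclusion of (c) fails for some efficient protocol;*

*(iii) frequency at most $\omega d^{-K}$, such that the conclusion of (d) fails for some efficient protocol.*

*In (ii) and (iii), condition (H2) also holds, and the failure occurs in every dictionary.*

The example for (ii) resembles grammatical agreement: two words mark the same feature. The example for (iii) changes word order and signals the change through its choice of symbols. It is modeled on the learned language in Table 2 of Kuciński et al. (2020).

**Two features** Theorem 1 leaves out frequencies of order $1/d$. At this scale holistic words can fill a positive fraction of the alphabet. Noise then produces them by accident, and they mislead the receiver. For $K=2$ we solve the resulting trade-off.

Rank the meanings so that their frequencies are $q_1\ge q_2\ge\cdots$, and let $\mathrm{Top}_k$ contain the first $\lfloor k\rfloor$ of them. Put
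$$\psi(t)=t-\frac2d\sum_{s=1}^d\min(t,q_s),\qquad \Phi^*=\sum_{r=1}^d\big(q_r+\psi(q_r)_+\big).$$

**Theorem 3.** *Let $K=2$. Assume that no value dominates, and that $\mu(V_1\times V_2)\to1$ for some sets $V_1,V_2$ of size $o(d)$. Then*
$$J^*=2(1-\varepsilon)+\varepsilon(1-\varepsilon)\Phi^*+o(1).\tag{3}$$

*Suppose also that $d\,q_{\lceil ud\rceil}\to f(u)$ for $0<u<2$, where $f$ is positive, continuous, strictly decreasing and unbounded. Let $\beta$ be the unique solution in $(0,1/2)$ of*
$$(1-2\beta)f(\beta)=2\int_\beta^1f(u)\,du.\tag{4}$$
*For an efficient protocol, let $I_j$ be the set of meanings whose $j$th word is holistic in the principal dictionary. Then, labeling the two positions suitably for each $d$,*
$$\mu(I_1\,\triangle\,\mathrm{Top}_d)\to0,\qquad \mu(I_2\,\triangle\,\mathrm{Top}_{\beta d})\to0.$$
*For almost every $x\notin I_j$, the $j$th word expresses exactly one feature.*

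The first term in (3) is the optimum in Lemma 1 of Kuciński et al. (2020). The second is the gain from holistic words. It vanishes exactly when $\mu(\mathrm{Top}_d)\to0$.

For example, let each feature have $\lceil\sqrt{2d}\rceil$ values, and assign frequencies proportional to $r^{-1/2}$ in any order. Then $f(u)$ is proportional to $u^{-1/2}$ and $\beta=3/2-\sqrt2\approx0.086$. Up to vanishing probability, the first $\beta d$ meanings have two holistic words, the others up to rank $d$ have one, and the rest have none.

**Zipf's law** For independent features with power-law frequencies, the classical exponent of Zipf (1949) is the critical one.

**Corollary 4.** *Let the features be independent, with $\mu_i(v)\propto v^{-\alpha}$ on $[d]$ for a fixed $\alpha\ge0$. Consider any efficient protocol, with the receiver's dictionary.*

- *If $\alpha<1$, then $\texttt{conflicts}\to0$, and each word of almost every meaning expresses exactly one feature.*
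- *If $\alpha=1$, the probability that all words are holistic tends to $1/K!$. The probability that each word expresses exactly one feature is at least $1/K!-o(1)$.*
- *If $\alpha>1$, all words of almost every meaning are holistic.*

For $K=2$ and $\alpha=1$, each of the two kinds of message thus accounts for half of all use in the limit.

**Intermediate frequencies** For $K\ge3$ there is a wide range between frequent and rare meanings. Under strong noise, words in this range are as large as the largest frequent part of the meaning.

**Proposition 5.** *Let $\varepsilon\ge1-1/(2K^3)$ and $1\le k<K$. Suppose that, uniformly on $B$,*
$$d\max_{|S|=k}\mu_S(x_S)\to\infty,\qquad d\max_{|S|=k+1}\mu_S(x_S)\to0.$$
*Then in every efficient protocol, each word of almost every $x\in B$ expresses exactly $k$ features in the receiver's dictionary.*

## 5. Conclusions and future work

In the large-alphabet limit, and under the stated conditions, one pressure produces both compositional rules and their exceptions. Noise makes frequent meanings holistic. For rare meanings it enforces one feature per word, then one word per feature, and finally a fixed word order.

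These results describe optimal and near-optimal protocols. They do not show that a learning algorithm finds them, and they do not cover the small alphabets used in experiments. We have not determined the optimum at intermediate frequencies for $K\ge3$. Nor have we treated the case in which meanings of frequency about $1/d$ compete with rare ones for a tight alphabet. It would also be useful to know the thresholds for the cross-entropy loss.

## A. Three lemmas

The first lemma turns optimality on average into a statement about individual meanings. An *erasure code* with $n$ letters consists of a map $e:\mathcal F\to[n]^K$ and decoders $D_T:[n]^T\to\mathcal F$ for nonempty $T$. Define
$$R^e(x)=\sum_{T\ne\emptyset}w_T\,\rho\big(x,D_T(e_T(x))\big).$$

**Lemma A.1.** *Take any protocol $(l,g)$, any erasure code with $n\le d$ letters, and any $B\subseteq\mathcal F$. There is a protocol $(l',g')$ such that $l'=e$ on $B$, up to renaming symbols in each position, and*
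$$J(l',g')\ge J(l,g)+\mathbb E[\mathbf 1_B(R^e-R)]-2K^2n/d.$$

*Proof.* In each position reserve the $n$ symbols that $l$ uses with the smallest probability, and identify them with $[n]$. Let $l'=e$ on $B$ and $l'=l$ elsewhere. The new receiver finds the positions that hold reserved symbols. If there are any, it applies the corresponding erasure decoder. Otherwise it applies $g$.

Run both protocols with the same meaning, the same kept set $T$, and the same redrawn symbols. Except with probability at most $2Kn/d$, neither $l(x)$ nor the redrawn symbols include a reserved symbol. On this event, the new output is $D_T(e_T(x))$ if $x\in B$ and $T\ne\emptyset$, and it equals the old output otherwise. Rewards lie in $[0,K]$, which gives the bound. □

Taking $B=\{R^e>R\}$, we see that every efficient protocol satisfies
$$\mathbb E(R^e-R)_+\to0\quad\text{for every erasure code with }o(d)\text{ letters}.\tag{5}$$

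The second lemma limits what a few words can say about a rare meaning.

**Lemma A.2.** *Let $l$ be any sender, $|T|=t<K$ and $M\ge1$. For each $a\in A_s^T$ and each feature $i$, let $\Lambda_i(a)$ be a list of at most $M$ values. Then at most $(2M)^Kd^{K-1}$ meanings satisfy $x_i\in\Lambda_i(l_T(x))$ for more than $t$ features.*

*Proof.* Such a meaning is determined by $a=l_T(x)$, a set of $t+1$ features, their values in the lists, and the remaining values. There are at most $d^t\,2^KM^{t+1}d^{K-t-1}$ choices. □

For fixed $M$, these exceptional meanings have probability $o(1)$ within any rare set. Apply the lemma to the lists $\{v:\pi_{T,i}(v\mid a)\ge1/M\}$. Outside the exceptions, $r_T(x)\le t+K/M$. Since $M$ is arbitrary, every protocol satisfies
$$\mathbb E[\mathbf 1_B(r_T-|T|)_+]\to0\quad\text{for every rare }B.\tag{6}$$
For $T=[K]$ this is trivial.

The third lemma shows that the receiver cannot trust many symbols in two different positions about the same feature. Fix a feature $i$ and $\delta\in(0,1/2)$, and put
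$$A_j(v)=\{a:\pi_{j,i}(v\mid a)\ge1-\delta\}.$$
For each $j$ these sets are disjoint. Let $Z$ be the set of values $v$ such that $|A_j(v)|>\delta d$ for some $j$, so that $|Z|\le K/\delta$. Let $N_j=\sum_{v\notin Z}|A_j(v)|$.

**Lemma A.3.** *For $j\ne k$, we have $N_jN_k\le3\delta d^2$.*

*Proof.* Let $y$ be uniform on $A_s^K$. With probability $N_jN_k/d^2$, there are $v,v'\notin Z$ with $y_j\in A_j(v)$ and $y_k\in A_k(v')$. The case $v=v'$ has probability
$$d^{-2}\sum_{v\notin Z}|A_j(v)||A_k(v)|\le\delta.$$
Otherwise $g_i(y)\ne v$ or $g_i(y)\ne v'$. Conditioning on $y_j$ and on $y_k$, respectively, shows that each of these events has probability at most $\delta$. □

## B. The four thresholds

*Proof of Theorem 1.* **(a)** A frequent set has $o(d)$ elements. Give each its own letter and repeat that letter in all positions. This repetition code has $R^e=K(1-w_\emptyset)$ on $B$. By (5), $\mathbb E[\mathbf 1_B(K-r_j)]\to0$ for each $j$. If $r_j(x)>K-1/2$, then $\pi_{j,i}(x_i\mid l_j(x))>1/2$ for every $i$, so the word is holistic.

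For the second claim, consider a meaning with $x_i=v$ whose $j$th word is holistic and equal to $\sigma(v)$. It must be $m_j(\sigma(v))$, so there is at most one for each $v$. The total probability of such meanings in $B$ is at most $o(1)\sum_v\mu_i(v)=o(1)$.

**(b)** Note that $\sum_Tw_T|T|=Kp$. We first show that
$$\mathbb E[\mathbf 1_B(R-Kp)]\ge-o(1),\tag{7}$$
after enlarging $B$ in the case of (H2).

Under (H1), let the $j$th letter name $x_j\in V_j$. This erasure code has $o(d)$ letters and $R^e\ge Kp$ on $\prod_jV_j$. Hence (5) gives (7).

Under (H2), let $H$ be the frequent set from that condition, and enlarge $B$ to contain its rare set. It suffices to prove (b) for the enlarged set, which is still rare. For large $d$ the sets $H$ and $B$ are disjoint, and $\mu(H\cup B)\to1$. The identity protocol has $R\ge Kp$ everywhere. Applying Lemma A.1 to it, with the repetition code on $H$, gives
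$$J^*\ge K(1-w_\emptyset)\mu(H)+Kp\,\mu(B)-o(1).$$
On the other hand, (1) gives
$$J(l,g)\le K(1-w_\emptyset)\mu(H)+\mathbb E[\mathbf 1_BR]+o(1).$$
Efficiency now implies (7).

The left side of (7) equals $\sum_{T\ne\emptyset}w_T\,\mathbb E[\mathbf 1_B(r_T-|T|)]$. The positive parts vanish in the limit by (6), so the negative parts do too. This proves the first claim.

Fix $\delta\in(0,1/2)$ and a position $j$. Almost every $x\in B$ has $r_j(x)\ge1-\delta/2$. By Lemma A.2, almost every $x\in B$ has at most one feature with $\pi_{j,i}(x_i\mid l_j(x))\ge\delta/(2K)$. Hence some feature $i$ satisfies
$$\pi_{j,i}(x_i\mid l_j(x))\ge1-\delta.\tag{8}$$
This feature belongs to $C_j(x)$. Lemma A.2, with the dictionary entries as lists, gives $|C_j(x)|\le1$ for almost every $x\in B$. This proves (b).

**(c)** Suppose $\mu(x)\le cd^{-(K-1/2)}$ on $B$, and fix $\delta\in(0,1/2)$. Call $x\in B$ *good* if $g(l(x))=x$ and each $C_j(x)$ consists of one feature, which satisfies (8). The quantity $r_{[K]}(x)=\rho(x,g(l(x)))$ is an integer, so by (b) almost every $x\in B$ is good. The sender is one-to-one on good meanings.

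Fix $i$ and $j\ne k$, and use the notation of Lemma A.3. Consider the good meanings with $C_j(x)=C_k(x)=\{i\}$ and $x_i=v$. We can count them by their other features or by their messages. Their number is therefore at most
$$\min\big(d^{K-1},\,|A_j(v)||A_k(v)|d^{K-2}\big)\le d^{K-3/2}\sqrt{|A_j(v)||A_k(v)|}.$$
Sum over $v$, using the bound $d^{K-1}$ on $Z$ and the Cauchy–Schwarz inequality elsewhere. By Lemma A.3, the total is at most
$$\frac K\delta d^{K-1}+d^{K-3/2}\sqrt{N_jN_k}\le\frac K\delta d^{K-1}+\sqrt{3\delta}\,d^{K-1/2}.$$
Thus the meanings in $B$ with $C_j(x)=C_k(x)=\{i\}$ have probability at most $c\sqrt{3\delta}+o(1)$. Since $\delta$ is arbitrary, the $K$ words of almost every $x\in B$ express distinct features.

**(d)** Suppose $\mu(x)\le cd^{-K}$ on $B$, and fix $\delta\in(0,1/2)$. For each feature $i$, let $\tau(i)$ be a position that maximizes $N_j$. For $j\ne\tau(i)$, Lemma A.3 gives $N_j\le\sqrt{3\delta}\,d$. Hence $A_j(v)$ is nonempty for at most $K/\delta+\sqrt{3\delta}\,d$ values. Each value of feature $i$ carries probability at most $c/d$ within $B$. The good meanings with $C_j(x)=\{i\}$ therefore have probability at most $c\sqrt{3\delta}+o(1)$.

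Together with (c), this gives $\phi_x^{-1}=\tau$ on $B$, outside probability $K^2c\sqrt{3\delta}+o(1)$. Let $\phi$ be the most probable value of $\phi_x$ on $B$. It does not depend on $\delta$, and its exceptions obey the same bound. Letting $\delta\to0$ completes the proof. □

*Proof of Proposition 2.* The first claim holds because at most $Kd$ meanings have a holistic word. For the examples, put
$$\lambda=\min(\omega,\log d)^{1/(2K)},\qquad b=\lceil\sqrt d/\lambda\rceil,\qquad n=b^2.$$
Then $n=o(d)$ and $(d/n)^K\le\min(\omega,\log d)$. This gives (H1) and the stated frequency bounds for the sets below.

(i) Let $B=\{x\in[n]^K:x_1=x_2\}$. In the code $e(x)=x$, the first letter determines two features, so $R^e\ge Kp+w_{\{1\}}$ on $B$. By (5), every efficient protocol has $\mathbb ER\ge Kp+w_{\{1\}}-o(1)$. The conclusion of (b) would give $\mathbb ER=Kp+o(1)$.

In the next two examples $B$ is rare and no value dominates. So (H2) holds, and $J^*\le Kp+o(1)$ by (1) and (6). By Lemma A.1, any erasure code with $o(d)$ letters in which every $t$ letters determine $t$ features yields an efficient protocol.

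(ii) Let $B=[b]\times[n]^{K-1}$, and write $x_2=(x_2',x_2'')\in[b]^2$. Use the code
$$e(x)=\big((x_1,x_2'),\,(x_1,x_2''),\,x_3,\dots,x_K\big).$$
Every $t$ letters determine $t$ features. Each single letter determines a feature other than the second. Apply Lemma A.2 to the lists formed by that determined value and the entries of any dictionary. For almost every meaning, no word expresses the second feature.

(iii) Let $B=[n]^K$. Put $e(x)=x$ if $x_1$ is even, and $e(x)=(n+x_2,\,n+x_1,\,x_3,\dots,x_K)$ otherwise. Again every $t$ letters determine $t$ features. By the same use of Lemma A.2, for almost every meaning $C_1(x)\subseteq\{1\}$ if $x_1$ is even, and $C_1(x)\subseteq\{2\}$ if it is odd. No single order covers probability more than $1/2+o(1)$. □

## C. Optimal communication with two features

For sets $I_1,I_2$ of at most $d$ meanings each, define
$$\Phi(I_1,I_2)=\mu(I_1)+\mu(I_2)-\frac2d\sum_{x\in I_1}\sum_{x'\in I_2}\min(\mu(x),\mu(x')).$$
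Adding a meaning $x$ to either set, or removing it, changes $\Phi$ by at most $\mu(x)$ in absolute value. Also,
$$\Phi(\mathrm{Top}_d,I)=\mu(\mathrm{Top}_d)+\sum_{x\in I}\psi(\mu(x)).\tag{9}$$

*Proof of Theorem 3.* **Step 1: the maximum of $\Phi$ is $\Phi^*$.** We have $\psi(q_r)\le0$ for $r\ge d/2$. By (9), the maximum of $\Phi(\mathrm{Top}_d,I)$ is $\Phi^*$. It is attained at $I^*=\{x:\psi(\mu(x))>0\}$, which has fewer than $d/2$ elements.

Now take any pair of sets, and let $h=\lfloor d/2\rfloor$. If one set has at most $h$ elements, call it $I_2$. Otherwise label them so that the $(h+1)$st largest frequency in $I_1$ is at least that in $I_2$. Let $\tilde I$ consist of the $\min(h,|I_2|)$ most frequent elements of $I_2$. Then
$$\Phi(I_1,I_2)\le\Phi(I_1,\tilde I)\le\Phi(\mathrm{Top}_d,\tilde I)\le\Phi^*.\tag{10}$$
For the first inequality, each $x\in I_2\setminus\tilde I$ contributes at most $\mu(x)(1-2(h+1)/d)\le0$. For the second, the function $t\mapsto t-\frac2d\sum_{x'\in\tilde I}\min(t,\mu(x'))$ is nonnegative and nondecreasing, because $|\tilde I|\le d/2$.

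**Step 2: an upper bound for every protocol.** Use the principal dictionary, and let $I_j=\{x:C_j(x)=\{1,2\}\}$. Fix a feature $i$, and put
$$\nu_j(a,v)=\mu\{x:l_j(x)=a,\ x_i=v\},\qquad \eta_j(a)=\max_v\nu_j(a,v).$$
This feature contributes
$$\frac1d\sum_{a,b}\big[\nu_1(a,g_i(a,b))+\nu_2(b,g_i(a,b))\big]$$
to $\mathbb E(r_1+r_2)$. Since $s+t\le\max(s,t)+\sqrt{st}$ for $s,t\ge0$, each bracket is at most
$$\eta_1(a)+\eta_2(b)-\min(\eta_1(a),\eta_2(b))+\Big(\sum_v\nu_1(a,v)\nu_2(b,v)\Big)^{1/2}.$$
By Cauchy–Schwarz, the square roots contribute at most $(\sum_v\mu_i(v)^2)^{1/2}=o(1)$ in total.

Next, $\sum_a\eta_j(a)=\mu\{x:i\in C_j(x)\}$. The map $l_j$ is one-to-one on $I_j$, and $\eta_j(l_j(x))\ge\mu(x)$. So the minima sum to at least the double sum in the definition of $\Phi$. Add the two features and use $\mathbb E|C_j|=1+\mu(I_j)-\mu\{C_j=\emptyset\}$ to get
$$\mathbb E(r_1+r_2)\le2+\Phi(I_1,I_2)-\sum_j\mu\{C_j=\emptyset\}+o(1).$$
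With (1) and $r_{\{1,2\}}\le2$, this gives
$$J(l,g)\le2p+p(1-p)\Big(\Phi(I_1,I_2)-\sum_j\mu\{C_j=\emptyset\}\Big)+o(1).\tag{11}$$

**Step 3: a matching protocol.** Let $X=V_1\times V_2$ and $n=\max_j|V_j|$. Put $P_1=\mathrm{Top}_{d-n}\cap X$ and $P_2=I^*\cap X$. Then $\Phi(P_1,P_2)=\Phi^*-o(1)$.

In position $j$, give every value in $V_j$ a *regular* symbol and every meaning in $P_j$ a *private* symbol. For large $d$ there are enough symbols. A meaning $x\in X$ uses its private symbol in position $j$ if it has one, and the regular symbol of $x_j$ otherwise. This is one-to-one on $X$. The receiver applies the first of the following rules that fits, and all unspecified choices are arbitrary.

1. If the message equals $l(x)$ for some $x\in X$, output $x$.
2. If it contains a regular symbol, set feature $j$ to the named value for each position $j$ that holds one.
3. If it contains a private symbol, output its owner, preferring the owner of smaller rank if there are two.

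On $X$ we have $r_{\{1,2\}}=2$, and $r_j\ge1$ if the $j$th word is regular. For $x\in P_j$,
$$r_j(x)\ge2-\frac{2n}d-\frac2d\,\#\{x'\in P_{3-j}:x'\text{ has smaller rank than }x\}.$$
After averaging over $\mu$, each pair of distinct meanings in $P_1\times P_2$ is charged once, at the smaller of its two frequencies. Hence $\mathbb E(r_1+r_2)\ge2+\Phi(P_1,P_2)-o(1)$, and
$$J(l,g)\ge2p+p(1-p)\Phi^*-o(1).$$
Together with (10), (11) and $p\to1-\varepsilon$, this proves (3).

It also shows that every efficient protocol has $\mu\{C_j=\emptyset\}\to0$ and $\Phi(I_1,I_2)=\Phi^*-o(1)$. The first fact gives the last sentence of the theorem. It remains to locate $I_1$ and $I_2$, labeled as in Step 1.

**Step 4: the second position.** The ratio $\psi(t)/t$ is nondecreasing in $t>0$. For $0<u<1$, bounded convergence gives
$$\frac{\psi(q_{\lceil ud\rceil})}{q_{\lceil ud\rceil}}\to\Gamma(u):=1-2\int_0^1\min\Big(1,\frac{f(s)}{f(u)}\Big)ds.$$
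The function $\Gamma$ is continuous and strictly decreasing, with $\Gamma(0+)=1$ and $\Gamma(1/2)<0$. It therefore has a unique zero $\beta\in(0,1/2)$, and the equation $\Gamma(\beta)=0$ is (4).

By (9) and (10),
$$\sum_{x\notin\tilde I}\psi(\mu(x))_++\sum_{x\in\tilde I}\big(-\psi(\mu(x))\big)_+\to0.$$
For each small $\delta>0$ there is $c>0$ such that, for large $d$, we have $\psi(q_r)\ge cq_r$ when $r\le(\beta-\delta)d$, and $\psi(q_r)\le-cq_r$ when $r\ge(\beta+\delta)d$. The ranks in between carry probability at most $2\delta f(\beta-\delta)+o(1)$. Letting $\delta\to0$ yields $\mu(\tilde I\,\triangle\,\mathrm{Top}_{\beta d})\to0$.

If $I_2\ne\tilde I$, then $\tilde I\setminus\mathrm{Top}_{\beta d}$ has at least $(1/2-\beta)d-1$ elements and probability $o(1)$. The least frequent element of $\tilde I$ then has frequency $o(1/d)$, and so do all elements of $I_2\setminus\tilde I$. There are at most $d$ of them. Thus $\mu(I_2\,\triangle\,\mathrm{Top}_{\beta d})\to0$.

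**Step 5: the first position.** By Step 4, $\Phi(I_1,\mathrm{Top}_{\beta d})=\Phi^*-o(1)$. The function
$$\chi(t)=t-\frac2d\sum_{r\le\beta d}\min(t,q_r)$$
vanishes at zero and has slope at least $1-2\beta$. Since $|I_1|\le d$,
$$\begin{aligned}o(1)&\ge\Phi(\mathrm{Top}_d,\mathrm{Top}_{\beta d})-\Phi(I_1,\mathrm{Top}_{\beta d})\\&\ge\sum_{x\in I_1\triangle\mathrm{Top}_d}|\chi(\mu(x))-\chi(q_d)|\ \ge\ (1-2\beta)\sum_{x\in I_1\triangle\mathrm{Top}_d}|\mu(x)-q_d|.\end{aligned}$$
Because $f$ is strictly decreasing, for each small $\delta$ there is $c>0$ such that, for large $d$, $|q_r-q_d|\ge cq_r$ whenever $|r-d|\ge\delta d$. The other ranks carry probability at most $2\delta f(1-\delta)+o(1)$. Hence $\mu(I_1\,\triangle\,\mathrm{Top}_d)\to0$. □

## D. Zipf's law and intermediate frequencies

*Proof of Corollary 4.* Let $\alpha<1$. The normalizing constant of $\mu_i$ is at least $d^{1-\alpha}$, so no value dominates. The set $B_\delta=\{x:\min_ix_i\ge\delta d\}$ has probability at least $1-K\delta^{1-\alpha}/(1-\alpha)$, and its frequencies are at most $\delta^{-\alpha K}d^{-K}$. With $\delta=1/\log d$ it is a rare set of probability $1-o(1)$. So (H2) holds, and Theorem 1(b) applies to almost every meaning. For fixed $\delta$, part (d) gives $\texttt{conflicts}\le K(1-\mu(B_\delta))+o(1)$. Now let $\delta\to0$.

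Let $\alpha=1$. The variables $\log_dx_i$ converge in law to independent uniform variables on $[0,1]$. Writing $\Sigma(x)$ for their sum, we have $\mu(x)=d^{-\Sigma(x)+o(1)}$ uniformly. Values at most $d/\log d$ carry probability $1-o(1)$, so (H1) holds for every set. For fixed $\delta>0$, apply Theorem 1(a) to $\{\Sigma\le1-\delta\}$, the first claim of Proposition 2 to $\{\Sigma\ge1+\delta\}$, and Theorem 1(b) to $\{\Sigma\ge K-1+\delta\}$. A sum of $K$ independent uniform variables is below $1$ with probability $1/K!$, and above $K-1$ with the same probability. Let $\delta\to0$.

Let $\alpha>1$. The set $\{x:\max_ix_i\le\log d\}$ is frequent and has probability $1-o(1)$, so Theorem 1(a) applies. □

*Proof of Proposition 5.* Put $M=10K^2$. For each position $j$, symbol $a$ and feature $i$, list the dictionary entry and all values with $\pi_{j,i}(v\mid a)\ge1/M$. If $x$ matches $k+1$ lists of one of its words, then $x$ contains one of $O(d)$ combinations of $k+1$ values. Each such combination occurring in $B$ has probability $o(1/d)$. So for almost every $x\in B$ and all $j$, at most $k$ lists match. This gives
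$$|C_j(x)|\le k,\qquad r_j(x)\le k+K/M.$$
A feature outside $C_j(x)$ contributes at most $1/2$ to $r_j(x)$. If such an $x$ has $|C_j(x)|<k$ for some $j$, it follows that
$$\sum_jr_j(x)\le Kk-\tfrac12+K^2/M=Kk-\tfrac25.\tag{12}$$

By assumption, there is a family of $o(d)$ combinations of $k$ values such that every $x\in B$ contains one of them. Give each combination a letter and repeat it in all positions. With $w=p(1-p)^{K-1}$, this erasure code has $R^e\ge Kwk$ on $B$.

Since $p\le1/(2K^3)$, we have $w\ge7p/8$. The sets with $|T|\ge2$ contribute at most $K\binom K2p^2\le p/4\le2w/7$ to $R$. By (5), almost every $x\in B$ therefore satisfies $\sum_jr_j(x)\ge Kk-1/3$. This excludes (12), so $|C_j(x)|=k$ for all $j$. □
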